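\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}
\newcommand{\ones}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\st}{st}
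\DeclareMathOperator{\tr}{tr}

\title{The time-inhomogeneous general Markov model\\ with bounded edge lengths is semialgebraic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known semialgebraic descriptions of the general Markov model on a phylogenetic tree test
whether a distribution arises from stochastic matrices. They do not test whether a
substitution process running in continuous time could have produced those matrices. We
consider the model in which each edge carries such a process, with rates that may vary
arbitrarily in time. For every number $k$ of states and every bound on the edge lengths, we
prove that this model is semialgebraic. For binary trees and positive root distributions, it
has a description whose degree is bounded independently of the tree. The main step is a uniform
bang-bang theorem: the transition matrix $M$ of any such process is a product of at most
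$C_k(1-\log\det M)$ matrices, each allowing a single type of substitution. This remains true
when any prescribed set of substitutions is forbidden. In contrast, if rates are constant on
each edge, the model is not semialgebraic for any $k\ge 3$.
\end{abstract}

\section{Introduction}

A model of sequence evolution on a tree attaches a Markov matrix to each edge. That matrix
summarizes substitutions which occurred one at a time over a long period, at rates that need not
have stayed fixed. The $k$-state general Markov model, GM($k$), sets this history aside and
allows any Markov matrix on any edge. If we instead require each matrix to come from a
continuous-time Markov chain, and assume nothing about how its rates change, we obtain the
\emph{time-inhomogeneous} general Markov model. Its edge matrices are closed under
multiplication, a property whose importance for phylogenetics is stressed in \cite{SFJ}.

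Much is known about which distributions arise from GM($k$). Polynomial equalities satisfied by
phylogenetic models have been studied since \cite{CF}; see \cite{AR} for GM($k$). Inequalities
completing these to a description of the model were found for $k=2$ by Zwiernik and Smith
\cite{ZS} and by Klaere and Liebscher \cite{KL}; see also \cite{ARSZ}. Allman, Rhodes, and
Taylor \cite{ART} gave such a \emph{semialgebraic} description for all $k$ and all binary
trees, assuming nonsingular parameters. Their inequalities certify that the edge matrices are
stochastic, which is weaker than arising in continuous time. For instance, Goodman \cite{Go}
showed that the transition matrix of a continuous-time chain satisfies
$0<\det M\le\prod_i M_{ii}$. If $C$ is a cyclic permutation matrix on three states, then
$(1-x)I+xC$ violates this for every $x\in(0,1)$.

One would therefore like a semialgebraic description of the continuous-time model. Here the
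first question is whether any exists. For GM($k$) existence is automatic from the
Tarski--Seidenberg Theorem, because the model is a polynomial image of a polytope. In continuous
time the parameters are functions, and the distribution is found by solving differential
equations. Indeed, when rates are constant on each edge and $k\ge3$, a short computation
shows that there is no semialgebraic description, however short the edges are
(Proposition \ref{prop:homog}).

On a single edge the question is a form of the embedding problem for Markov matrices, studied
for constant rates by Kingman \cite{Ki} and for varying rates by Goodman \cite{Go}. The
simplest embeddable matrices are the \emph{Poisson matrices}, which have at most one nonzero
off-diagonal entry. Johansen \cite{Jo} showed that interior points of the embeddable set are
finite products of these, and the \emph{bang-bang problem} asks for such representations of all
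embeddable matrices. For $k=3$, Johansen and Ramsey \cite{JR} found them, with six factors
sufficing when $\det M\ge 1/2$. Frydman \cite{Fr} gave a matrix needing seven, and Robert
\cite{Ro} recently proved that seven always suffice. Chains that move only between consecutive
states are understood through total positivity \cite{FS}, and a related problem for planar
polygons is solved in \cite{KORRW}. We know of no published bound on the number of factors
for general chains with $k\ge 4$. Baake and Sumner \cite{BS} review the subject, and single
out the case $k=4$ of DNA for future work.

\smallskip

In this work we prove such a bound for every $k$. Each embeddable matrix $M$ is a product of at
most $C_k(1-\log\det M)$ Poisson matrices, where $C_k$ is a computable constant
(Theorem \ref{thm:bangbang}). If some substitutions are forbidden, as in codon models, the
factors can be chosen to avoid them too. What matters for our purpose is that the bound is
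uniform. Knowing only that each matrix has a finite factorization would exhibit the embeddable
matrices of bounded length as a countable union of semialgebraic sets, and such a union need
not be semialgebraic.

It follows that once the edge lengths $-\log\det M_e$ are bounded, the time-inhomogeneous
model on a binary tree, with positive root distribution, is semialgebraic. Combining this with
\cite{ART}, we describe it by edge invariants together with conditions on marginals of at most
four leaves, drawn from a finite list that does not depend on the tree
(Theorem \ref{thm:tree}). A distribution itself bounds the lengths of the edges that could
have produced it, so membership in the model is decidable with no assumption on lengths
(Corollary \ref{cor:decide}).

Our starting point comes from control theory. Sussmann \cite{Su} used bounds on the number of
switchings to obtain regularity of reachable sets, and the second variation we study is that of
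Agrachev and Gamkrelidze \cite{AG}; see also \cite{AS}. The difficulty in obtaining a uniform
bound is that the factors of a product may have wildly different sizes, so that no single
perturbation expansion applies to all of them. We overcome this with two tools. One is an exact
commutation identity for rank one matrices. The other is a Ramsey-type lemma, which finds
well-separated vectors in any Gram matrix whose off-diagonal blocks have small rank, regardless
of scale.

Two limitations should be noted. The constant $C_k$ is very large, and although our
inequalities can be computed in principle, we do not write them down. Also, for $k\ge4$ we do
not determine whether the number of factors can be bounded independently of $\det M$, nor
whether the model with unbounded edge lengths is semialgebraic.

\smallskip

We fix terminology in \S\ref{sec:defns}. In \S\ref{sec:second} we study first and second
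order conditions at a long product of elementary matrices. These are applied in
\S\ref{sec:edge} to bound the number of factors on a single edge, and \S\ref{sec:tree} treats
trees.

\section{Definitions and Notations}\label{sec:defns}

\subsection{Embeddable matrices}

Fix $k\ge2$, and a set $\Gamma$ of ordered pairs $(i,j)$ of distinct states in
$[k]=\{1,\dots,k\}$. These are the allowed substitutions, and we call them \emph{letters}.
The case of most interest is that in which $\Gamma$ contains all pairs. A
\emph{$\Gamma$-rate matrix} is a nonnegative combination of the matrices $E_{ij}-E_{ii}$ with
$(i,j)\in\Gamma$, where $E_{ij}$ denotes a matrix unit.

\begin{definition}
A matrix $M$ is \emph{$\Gamma$-embeddable} if $M=M(1)$ for the solution of
$$M'(\tau)=M(\tau)Q(\tau),\qquad M(0)=I,$$
where $Q$ is an integrable function on $[0,1]$ whose values are $\Gamma$-rate matrices. The
\emph{length} of $M$ is
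$$\ell(M)=-\log\det M=-\int_0^1\tr Q(\tau)\,d\tau.$$
We write $\cE_\Gamma(L)$ for the set of $\Gamma$-embeddable matrices of length at most $L$.
\end{definition}

Length is nonnegative, and is additive under multiplication. A \emph{Poisson matrix} with
letter $(i,j)$ is a matrix
$$K_{ij}(x)=I+x(E_{ij}-E_{ii}),\qquad 0\le x<1.$$
It equals $\exp(u(E_{ij}-E_{ii}))$, where $u=-\log(1-x)$ is its length.

Let $\cP_m$ be the set of products of at most $m$ Poisson matrices with letters in $\Gamma$.
Define $\overline\cP_m$ in the same way, but allowing $x=1$. Then $\overline\cP_m$ is a finite
union of polynomial images of cubes, so it is compact and semialgebraic. Its nonsingular
elements are exactly those of $\cP_m$. We use the Tarski--Seidenberg Theorem freely, including
its algorithmic form \cite{BPR}.

The following fact is standard.

\begin{lemma}\label{lem:approx}
Every element of $\bigcup_m\cP_m$ is $\Gamma$-embeddable, and every $\Gamma$-embeddable
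matrix is a limit of such elements.
\end{lemma}

\begin{proof}
For the first claim take $Q$ piecewise constant. For the second, $M(1)$ depends continuously on
$Q\in L^1$ by Gronwall's inequality, so we may assume $Q$ is a step function. The Lie product
formula then approximates the exponential of each $\Gamma$-rate matrix by products of Poisson
matrices with letters in $\Gamma$.
\end{proof}

\subsection{The model on trees}

Let $T$ be a binary tree with $n\ge3$ leaves, with edges directed away from an internal root.
A root distribution $\boldsymbol\pi$ and $k\times k$ Markov matrices $M_e$ on the edges
determine a joint distribution $P=\psi_T(\boldsymbol\pi,\{M_e\})$ of the states at the leaves,
and the map $\psi_T$ is polynomial. As in \cite{ART}, these stochastic parameters are called
\emph{nonsingular} if $\boldsymbol\pi$ is positive and every $M_e$ is invertible.

\begin{definition}
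The \emph{time-inhomogeneous model} $\cM_T(\Gamma,L)$ consists of the distributions
$\psi_T(\boldsymbol\pi,\{M_e\})$ with $\boldsymbol\pi$ positive and $M_e\in\cE_\Gamma(L)$ for
every edge $e$. The union of these sets over all $L$ is denoted by $\cM_T(\Gamma)$.
\end{definition}

Renaming the states at internal nodes does not change $P$. This \emph{label swap} replaces
$M_e$, for $e=(v,w)$, by $\Pi_v^TM_e\Pi_w$, where the $\Pi_v$ are permutation matrices and
$\Pi_v=I$ at the leaves. The \emph{edge invariants} are the $(k+1)\times(k+1)$ minors of the
matrices obtained by flattening $P$ along the internal edges of $T$.

We need the following consequence of the results in \cite[\S5]{ART}, where the conditions on
marginals are also written as explicit inequalities. For uniqueness, see also \cite{Ch}.

\begin{theorem}[\cite{ART}]\label{thm:ART}
A probability distribution $P$ arises from nonsingular stochastic parameters on $T$ if, and
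only if, the edge invariants vanish at $P$ and every marginal of $P$ on three or four leaves
arises from nonsingular stochastic parameters on the induced tree. The parameters are then
unique up to label swapping.
\end{theorem}

\subsection{Words and elementary matrices}\label{ssec:words}

Say that $j$ is \emph{reachable} from $i$ if $j=i$ or the directed graph $([k],\Gamma)$ has a
path from $i$ to $j$. The matrices $E_{ij}$ with $j$ reachable from $i$ span an algebra $\cA$
containing $I$. Thus $\cA$ contains the inverse of each of its invertible elements.

A \emph{word} is a sequence $(i_1,j_1),\dots,(i_m,j_m)$ of letters. A \emph{block} is an
interval of positions in which every letter of $\Gamma$ occurs. Given positive weights
$a_1,\dots,a_m$, put
$$g_t=I+a_tE_{i_tj_t},\qquad \Phi_t=g_1\cdots g_t,\qquad \Phi_0=I.$$
These matrices lie in $\cA$. They are easier to work with than Poisson matrices, since
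$E_{i_tj_t}^2=0$. To pass between the two, let $\st(A)=\diag(A\ones)^{-1}A$ for any matrix $A$
with positive row sums.

\begin{lemma}\label{lem:normalize}
Fix a word. For any positive weights, $\st(\Phi_m)=\prod_tK_{i_tj_t}(x_t)$ for some
$x_t\in(0,1)$. Conversely, every such product $M$ equals $\st(\Phi_m)$ for some positive
weights with $\sum_t a_t\le e^{\ell(M)}-1$.
\end{lemma}

\begin{proof}
Let $\bh_m=\ones$ and $\bh_{t-1}=g_t\bh_t$. Then
$\diag(\bh_{t-1})^{-1}g_t\diag(\bh_t)=K_{i_tj_t}(x_t)$, where
$$\frac{x_t}{1-x_t}=\frac{a_t\,\bh_t(j_t)}{\bh_t(i_t)},$$
and the product of these matrices telescopes to $\st(\Phi_m)$. Given the $x_t$, this equation
determines $a_m,a_{m-1},\dots,a_1$ in turn. All entries of the $\bh_t$ are at least $1$, so
$a_t\le \bh_{t-1}(i_t)-\bh_t(i_t)$. As $\det\Phi_m=1$, we get
$$\sum_ta_t\le\sum_i(\bh_0(i)-1)\le\prod_i\bh_0(i)-1=e^{\ell(M)}-1.\qedhere$$
\end{proof}

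\section{Second order conditions for long words}\label{sec:second}

In this section we show that if a word has many blocks and small total weight, then a function
of $\Phi_m$ can have a local minimum in the weights only in a degenerate way. We use the
constants
\begin{equation}\label{eq:constants}
d=k^2,\qquad \theta=\frac1{(4^d+1)!},\qquad R=4d(3d+2)+1,\qquad \eps=\frac{\theta}{100R^2}.
\end{equation}

Throughout the section we fix a word and positive weights with $\sum_ta_t\le\eps$. We also fix
a smooth real function $f$, defined on the $k\times k$ matrices near $\Phi_m$, such that
\begin{equation}\label{eq:localmin}
\bv\longmapsto f\Big(\prod_{t=1}^m\big(I+(a_t+v_t)E_{i_tj_t}\big)\Big)
\quad\text{has a local minimum at }\bv=0.
\end{equation}
Let $\lambda$ be the linear functional
$$\lambda(Y)=\frac{d}{dv}f\big((I+vY)\Phi_m\big)\Big|_{v=0},$$
and let $\omega(X,Y)=\frac12\lambda(XY-YX)$.

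\subsection{The Hessian}

Define the rank one matrices
$$X_t=\Phi_tE_{i_tj_t}\Phi_t^{-1}=\Phi_{t-1}E_{i_tj_t}\Phi_{t-1}^{-1},
\qquad D^j_t=\Phi_tE_{jj}\Phi_t^{-1}.$$
The product in \eqref{eq:localmin} equals $(I+v_1X_1)\cdots(I+v_mX_m)\Phi_m$. The first order
condition for a minimum is therefore
\begin{equation}\label{eq:first}
\lambda(X_t)=0\quad\text{for all }t.
\end{equation}

Let $S_0$ be the Hessian of $Y\mapsto f((I+Y)\Phi_m)$ at $0$. The Hessian $H$ of
\eqref{eq:localmin} is positive semidefinite, and its entries for $s\le t$ are
$H_{st}=S_0(X_s,X_t)+\lambda(X_sX_t)$. (On the diagonal we use $X_t^2=0$.) Setting
$S(X,Y)=S_0(X,Y)+\frac12\lambda(XY+YX)$, we have for all $s,t$
\begin{equation}\label{eq:hessian}
H_{st}=S(X_s,X_t)+\Omega_{st},\qquad \Omega_{st}=\sgn(t-s)\,\omega(X_s,X_t),
\end{equation}
with $\sgn(0)=0$. Both $S$ and $\omega$ are bilinear forms on a space of dimension $d$. Hence
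$H-\Omega$ has rank at most $d$, and so does any submatrix of $H$ whose rows all precede its
columns.

Direct computation gives
\begin{equation}\label{eq:increment}
D^j_t-D^j_{t-1}=\mu^j_tX_t,\qquad \omega(X_t,D^j_t)=0,
\end{equation}
where $\mu^j_t$ is $a_t$ if $j_t=j$, is $-a_t$ if $i_t=j$, and is $0$ otherwise. The second
equation follows from \eqref{eq:first}, since the commutator of $X_t$ and $D^j_t$ is $0$ or
$\pm X_t$.

The first equation says that the change in $D^j_t$ is a small combination of the $X_u$. The
next lemma shows that such combinations preserve the shape of $\Omega$, up to terms of low
rank.

\begin{lemma}\label{lem:sum}
Fix a state $j$ and a position $o$. For each position $t$ define $\bz^t\in\R^m$ by
$z^t_u=\mu^j_u(1_{u\le t}-1_{u\le o})$. Then there are functions $\phi,\psi$ such that, for all
positions $s,t$,
\begin{align*}
\be_s^T\,\Omega\,\bz^t&=\sgn(t-s)\,\omega(X_s,D^j_t)+\phi(s),\\
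(\bz^s)^T\Omega\,\bz^t&=\sgn(t-s)\,\omega(D^j_s,D^j_t)+\psi(s)+\psi(t).
\end{align*}
\end{lemma}

\begin{proof}
We omit the superscript $j$. By the increment of a function at $t$ we mean its value at $t$
minus its value at $t-1$.

For fixed $s$, the function $t\mapsto\omega(X_s,D_t)$ has increments $\mu_t\omega(X_s,X_t)$,
and it vanishes at $t=s-1$ and $t=s$ by \eqref{eq:increment}. Multiplying it by $\sgn(t-s)$
thus gives a function with increments $\mu_t\Omega_{st}$. Summing from $o$ proves the first
formula.

Similarly, for fixed $t$, the function $s\mapsto\omega(D_s,D_t)$ vanishes at $s=t-1$ and
$s=t$. So the symmetric function $\Psi(s,t)=\sgn(t-s)\omega(D_s,D_t)$ has increments
$\mu_s\sgn(t-s)\omega(X_s,D_t)$ in $s$. The first formula has
$\phi(s)=-\sgn(o-s)\omega(X_s,D_o)$, so summing it against $\bz^s$ gives
$$(\bz^s)^T\Omega\,\bz^t=\Psi(s,t)-\Psi(o,t)-\Psi(s,o).\qedhere$$
\end{proof}

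Next is the commutation identity. Two generators leading into the same state need not commute,
but they do so exactly after a small correction.

\begin{lemma}\label{lem:commute}
For positions $s,t$ with $j_s=j_t=j$, put
$$p_{st}=(\Phi_s^{-1}\Phi_t)_{jj},\qquad q_{st}=(\Phi_s^{-1}\Phi_t)_{j\,i_t},\qquad
Y_{st}=p_{st}X_t-q_{st}D^j_t.$$
Then $Y_{ts}Y_{st}=Y_{st}Y_{ts}=0$. Moreover, $|p_{st}-1|\le2\eps$ and $|q_{st}|\le2\eps$, and
the matrices $(p_{st})$ and $(q_{st})$ have rank at most $k$.
\end{lemma}

\begin{proof}
We have $Y_{st}=\Phi_t(p_{st}\be_{i_t}-q_{st}\be_j)\,\be_j^T\Phi_t^{-1}$, and therefore
$\be_j^T\Phi_s^{-1}Y_{st}=0$. Since $Y_{ts}$ is a column vector times $\be_j^T\Phi_s^{-1}$,
this gives $Y_{ts}Y_{st}=0$. The other product vanishes by symmetry.

The matrix $\Phi_s^{-1}\Phi_t$ is a product of factors $I\pm a_uE_{i_uj_u}$ with distinct $u$,
so it is within $e^\eps-1\le2\eps$ of $I$ in operator norm. This gives the estimates, as
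$i_t\ne j$. Finally, each of $p_{st}$ and $q_{st}$ is the dot product of a vector in $\R^k$
depending on $s$ with one depending on $t$.
\end{proof}

\subsection{A lemma on positive definite matrices}

For a square matrix $F$, write $F[A]$ for the principal submatrix on an index set $A$. All
intervals below are intervals of integers. It is essential that the constant $\theta$ in the
next lemma depends only on $d$.

\begin{lemma}\label{lem:separate}
For each $w$ there is a computable $N_0(k,w)$ with the following property. Let $F$ be a
positive definite $m\times m$ matrix in which every submatrix whose rows precede its columns
has rank at most $d$. Then among any $N_0$ elements of $\{0,\dots,m\}$ there are
$$\alpha<b_0<b_1<\dots<b_w<\delta$$
such that the following holds. Let $G$ be the Schur complement of
$F\big[[1,\alpha]\cup(\delta,m]\big]$ in $F$, and write $G_{st}=\langle\xi_s,\xi_t\rangle$ for
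Euclidean vectors $\xi_t$, $t\in(\alpha,\delta]$. Then
\begin{equation}\label{eq:angle}
|x+y|^2\ge\theta\,|x|^2
\end{equation}
whenever $1\le l\le w$, $x$ is in the span of the $\xi_t$ with $t\le b_{l-1}$, and $y$ is in
the span of the $\xi_t$ with $t>b_l$.
\end{lemma}

\begin{proof}
For $\beta<\gamma$ let $\Delta(\beta,\gamma)=\det F\big[[1,\beta]\cup(\gamma,m]\big]>0$. For
$\alpha<\beta<\gamma<\delta$, consider the cross-ratio
$$\chi(\alpha,\beta,\gamma,\delta)=
\frac{\Delta(\alpha,\delta)\Delta(\beta,\gamma)}{\Delta(\alpha,\gamma)\Delta(\beta,\delta)}
=\frac{\det G[A\cup B]}{\det G[A]\det G[B]}.$$
Here $A=(\alpha,\beta]$, $B=(\gamma,\delta]$, and $G$ is the Schur complement determined by
$\alpha$ and $\delta$. The right side is the product of the squared sines of the principal
angles between the spans of $\{\xi_t\}_{t\in A}$ and $\{\xi_t\}_{t\in B}$. It is therefore
enough to find $w+3$ of the given elements such that $\chi\ge\theta$ for all quadruples among
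them.

Let $p=4^d+1$. By Ramsey's Theorem \cite{GRS}, if $N_0$ is large enough we either find such
elements, or find $\beta_1<\dots<\beta_p<\gamma_1<\dots<\gamma_p$ with $\chi<\theta$ for all
quadruples. We rule out the second case by considering the $p\times p$ matrix
$\big(\Delta(\beta_i,\gamma_j)\big)$.

For $i<i'$ and $j<j'$ we would have
$$\Delta(\beta_i,\gamma_{j'})\Delta(\beta_{i'},\gamma_j)<
\theta\,\Delta(\beta_i,\gamma_j)\Delta(\beta_{i'},\gamma_{j'}).$$
By removing inversions one at a time, we see that every term of the determinant other than the
diagonal one is less than $\theta=1/p!$ times the diagonal term in absolute value. So the
matrix has rank $p$.

On the other hand, the submatrix of $F$ with rows $[1,\beta_p]$ and columns $(\gamma_1,m]$ is
$UV^T$ for some $U,V$ with $d$ columns. Let $U_i$ and $V_j$ be their restrictions to the rows
$A_i=[1,\beta_i]$ and $B_j=(\gamma_j,m]$. Then
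$$\Delta(\beta_i,\gamma_j)=\det F[A_i]\,\det F[B_j]\,\det(I_d-P_iQ_j),$$
where $P_i=U_i^TF[A_i]^{-1}U_i$ and $Q_j=V_j^TF[B_j]^{-1}V_j$. By the Cauchy--Binet formula,
the last determinant is a signed sum of at most $4^d$ products of a minor of $P_i$ with a minor
of $Q_j$. So the rank is at most $4^d<p$, a contradiction.
\end{proof}

\subsection{The Hessian has small rank on some interval}

The next proposition is the heart of the argument. Lemma \ref{lem:commute} produces a matrix of
bounded rank, while Lemma \ref{lem:separate} shows that the same matrix is close to a
well-conditioned one of larger size.

\begin{proposition}\label{prop:lowrank}
There is a computable $N_1=N_1(k)$ such that, among any $N_1$ adjacent nonempty intervals of
positions, some interval $C$ has $\rank H[C]\le2d$.
\end{proposition}

\begin{proof}
Take $w=2^{kR+2}$ and $N_1=N_0(k,w)$, and suppose that $\rank H[C]>2d$ for all the given
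intervals. Choose $\kappa>0$ so that, for each of them, the $(2d+1)$st largest eigenvalue of
$H[C]$ is at least $\kappa|C|$. Put $\eta=\eps\kappa$.

Apply Lemma \ref{lem:separate} to $F=H+\eta I$ and the cut points bounding the intervals. We
obtain $\alpha<b_0<\dots<b_w<\delta$, the matrix $G$, and the vectors $\xi_t$. From now on all
matrices indexed by positions are restricted to $(\alpha,\delta]$.

The block of $F$ joining $(\alpha,\delta]$ to its complement has rank at most $2d$. Hence
$F-G$ has rank at most $2d$, and by \eqref{eq:hessian},
\begin{equation}\label{eq:G}
G-\eta I=\Omega+\Lambda,\qquad\rank\Lambda\le3d.
\end{equation}

Call the intervals $(b_{l-1},b_l]$ \emph{windows}. Each window contains one of the given
intervals $C$. Since $G[C]$ differs from $H[C]+\eta I$ in rank at most $2d$, it has an
eigenvalue at least $\kappa|C|$, and so its trace is at least $\kappa|C|$. Every window
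therefore contains a position $t$ with $|\xi_t|^2\ge\kappa$.

\smallskip\noindent\emph{Step 1: Choosing positions.}
Begin with the run of all $w$ windows. Select a position in the run at which $|\xi_t|$ is
largest. Delete its window and the neighboring windows, and keep the longer of the two runs
that remain. A run of $w'$ windows leaves at least $(w'-3)/2$, so we may do this $kR$ times and
still have a nonempty run. Let $o$ be any position in the final run.

Among the selected positions, $R$ have the same value $j_t=j$. Let $\mathcal T$ be a set of $R$
such positions. By construction:
\begin{itemize}
\item[(a)] the elements of $\mathcal T$ lie in distinct, nonadjacent windows;
\item[(b)] $|\xi_t|^2\ge\kappa$ for $t\in\mathcal T$;
\item[(c)] $|\xi_u|\le|\xi_t|$ for $t\in\mathcal T$ and all $u$ between $o$ and $t$.
\end{itemize}

Consider a linear combination of the unit vectors $\xi_t/|\xi_t|$, $t\in\mathcal T$, listed in
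order. By (a) and \eqref{eq:angle}, each partial sum has norm at most $\theta^{-1/2}$ times
the norm of the whole sum. So each coefficient is at most $2\theta^{-1/2}$ times that norm in
absolute value. It follows that
\begin{equation}\label{eq:gram}
\text{the least eigenvalue of }
\Big(\frac{G_{st}}{|\xi_s||\xi_t|}\Big)_{s,t\in\mathcal T}
\text{ is at least }\frac\theta{4R}.
\end{equation}

\smallskip\noindent\emph{Step 2: A matrix of small rank.}
With the notation of Lemmas \ref{lem:sum} and \ref{lem:commute}, define for $s,t\in\mathcal T$
$$\bw^{st}=p_{st}\be_t-q_{st}\bz^t,\qquad Z_{st}=(\bw^{ts})^T(G-\eta I)\,\bw^{st}.$$
By \eqref{eq:G}, $Z_{st}$ is a combination of the four quantities
$$\be_s^T(\Omega+\Lambda)\be_t,\quad \be_s^T(\Omega+\Lambda)\bz^t,\quad
(\bz^s)^T(\Omega+\Lambda)\be_t,\quad(\bz^s)^T(\Omega+\Lambda)\bz^t,$$
with respective coefficients $p_{ts}p_{st}$, $-p_{ts}q_{st}$, $-q_{ts}p_{st}$, and
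$q_{ts}q_{st}$. By Lemma \ref{lem:sum} and the symmetry of $\Omega$, these quantities equal
$\sgn(t-s)$ times
$$\omega(X_s,X_t),\quad\omega(X_s,D^j_t),\quad\omega(D^j_s,X_t),\quad\omega(D^j_s,D^j_t),$$
respectively, plus remainders. As a matrix indexed by $(s,t)$, each remainder has rank at most
$3d+2$.

The terms involving $\omega$ combine to give $\sgn(t-s)\,\omega(Y_{ts},Y_{st})$, which is zero
by Lemma \ref{lem:commute}. Only the remainders are left. The rank of an entrywise product of
matrices is at most the product of their ranks, so
\begin{equation}\label{eq:rankZ}
\rank Z\le4k^2(3d+2)=R-1.
\end{equation}

\smallskip\noindent\emph{Step 3: Comparison.}
The vector $\bz^t$ has $\ell^1$-norm at most $\eps$. By Lemma \ref{lem:commute}, the vector
$\bw^{st}-\be_t$ has $\ell^1$-norm at most $2\eps+2\eps^2\le3\eps$. It is supported on
positions between $o$ and $t$.

If $u$ lies between $o$ and $s$, and $u'$ lies between $o$ and $t$, then (b) and (c) give
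$$|(G-\eta I)_{uu'}|\le|\xi_s||\xi_t|+\eta\le2|\xi_s||\xi_t|.$$
Since $\eta\le\eps|\xi_s||\xi_t|$, we conclude that
$$|Z_{st}-G_{st}|\le\eta+2(6\eps+9\eps^2)|\xi_s||\xi_t|\le22\,\eps\,|\xi_s||\xi_t|.$$
Thus the $R\times R$ matrix $\big(Z_{st}/(|\xi_s||\xi_t|)\big)$ differs from the matrix in
\eqref{eq:gram} by at most $22\eps R<\theta/(4R)$ in operator norm. So $Z$ is invertible,
which contradicts \eqref{eq:rankZ}.
\end{proof}

\subsection{Vanishing of the differential}

For an interval $J$ of positions, let $W(J)$ be the span of the $X_t$ with $t\in J$. Let
$V(J)$ be the space of polynomials of degree at most $2$, in the entries of a pair of
matrices, that vanish at $(\Phi_t,\Phi_t^{-1})$ for all $t\in J$. We first pass to an interval
on which these spaces have stabilized.

\begin{lemma}\label{lem:stable}
Let $B\ge2$ and $c=d+\binom{2d+2}{2}$. If the word contains $B^{c+1}$ adjacent blocks, then
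some interval $J$ is a union of $B$ adjacent intervals $J'$, each containing a block and
satisfying $W(J')=W(J)$ and $V(J')=V(J)$.
\end{lemma}

\begin{proof}
The integer $\dim W(J)+\operatorname{codim}V(J)$ lies between $0$ and $c$. It cannot increase
when $J$ shrinks, and it is unchanged only if both spaces are unchanged. Divide the blocks into
$B$ equal groups of adjacent blocks. If some group has a smaller value than the whole, pass to
that group and repeat. This can happen at most $c$ times.
\end{proof}

\begin{proposition}\label{prop:vanish}
There is a computable $N=N(k)$ such that the following holds in the setting of this section.
If the word contains $N$ adjacent blocks and $\lambda$ vanishes on diagonal matrices, then
$\lambda$ vanishes on $\cA$.
\end{proposition}

\begin{proof}
Take $B=4(2d+1)N_1$, which exceeds $2k+3$, and $N=B^{c+1}$. Let $J$ be given by Lemma
\ref{lem:stable}. We call its $B$ subintervals \emph{pieces}, and write $W=W(J)$.

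\smallskip\noindent\emph{Step 1: The form $\omega$ vanishes on $W$.}
Suppose that $X,Y\in W$ and $\omega(X,Y)\ne0$. Take four successive pieces. We can write $X$
as a combination of the $X_t$ from the first piece, and also as a combination of those from
the third. Let $\bv\in\R^m$ be the difference of the two coefficient vectors. Define $\bv'$ in
the same way from $Y$ and the second and fourth pieces. Then
$\sum_tv_tX_t=\sum_tv'_tX_t=0$, and \eqref{eq:hessian} gives
$$\bv^TH\bv'=(1-1+1+1)\,\omega(X,Y)\ne0.$$
If instead $\bv$ and $\bv'$ come from disjoint groups of four successive pieces, then
$\sgn(t-s)$ is constant on their supports, and $\bv^TH\bv'=0$. Consequently $\rank H[C]\ge2d+1$
for every union $C$ of $4(2d+1)$ adjacent pieces. This contradicts Proposition
\ref{prop:lowrank}.

\smallskip\noindent\emph{Step 2: An identity between frames.}
By \eqref{eq:increment}, $D^j_s-D^j_t\in W$ for $s,t\in J$. Step 1 then gives
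$\omega(X_s,D^j_t)=\omega(X_s,D^j_s)=0$, so that $\omega(W,D^j_t)=0$. Hence
$\omega(D^i_s,D^j_t)=\omega(D^i_t,D^j_t)=0$ for all states $i,j$.

Let $\bc^i_t=\Phi_t\be_i$ and $\br^i_t=\be_i^T\Phi_t^{-1}$, so that $D^i_t=\bc^i_t\br^i_t$. We
have shown that
\begin{equation}\label{eq:frames}
(\br^i_s\bc^j_t)\,\lambda(\bc^i_s\br^j_t)=(\br^j_t\bc^i_s)\,\lambda(\bc^j_t\br^i_s)
\qquad\text{for all }s,t\in J.
\end{equation}
The scalar $\br^i_s\bc^j_t$ is the $(i,j)$ entry of $\Phi_s^{-1}\Phi_t$. It is zero if $j$ is
not reachable from $i$. It is positive if $j$ is reachable from $i$, $s<t$, and $(s,t]$
contains $k$ disjoint blocks.

\smallskip\noindent\emph{Step 3: Conclusion.}
Choose pieces $J_1<J_2<J_3$, with $k$ pieces between $J_1$ and $J_2$ and $k$ between $J_2$ and
$J_3$. Let $j$ be reachable from $i$. We claim that
\begin{equation}\label{eq:claim}
\lambda(\bc^i_s\br^j_s)=0\quad\text{for }s\in J_3.
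\end{equation}
The matrices $\bc^i_s\br^j_s=\Phi_sE_{ij}\Phi_s^{-1}$ span $\cA$, so this will finish the
proof.

If $i=j$, the claim follows from $\lambda(D^i_0)=\lambda(E_{ii})=0$, together with
\eqref{eq:first} and \eqref{eq:increment}.

Suppose next that $i$ is not reachable from $j$. Then \eqref{eq:frames} gives
$\lambda(\bc^i_s\br^j_t)=0$ for $s\in J_1$ and $t\in J_2$. This equation is linear in $\Phi_s$
and in $\Phi_t^{-1}$. As $V(J_1)=V(J_2)=V(J)$, it extends first to all $s\in J$ and then to
all $t\in J$. Taking $t=s$ gives \eqref{eq:claim}.

Finally, suppose that $i\ne j$ and each is reachable from the other. We show that, whenever
$t-1,t\in J_2$ and $s\in J_1$,
\begin{equation}\label{eq:quadratic}
\lambda(\bc^i_s\br^j_t)\,(\br^j_{t-1}\bc^i_s)=\lambda(\bc^i_s\br^j_{t-1})\,(\br^j_t\bc^i_s).
\end{equation}
If $i_t\ne j$, then $\br^j_t=\br^j_{t-1}$ and there is nothing to prove. If $i_t=j$, then
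$j_t\ne j$, and so $\bc^j_t=\bc^j_{t-1}$. Dividing \eqref{eq:frames} by the positive number
$\br^i_s\bc^j_t$, we find that $\lambda(\bc^i_s\br^j_u)$ is the same multiple of
$\br^j_u\bc^i_s$ for $u=t-1$ and for $u=t$. This proves \eqref{eq:quadratic}.

For fixed $t$, equation \eqref{eq:quadratic} is quadratic in $\Phi_s$, so it holds for
$s\in J_3$ as well. For such $s$ we have $\br^j_t\bc^i_s>0$ for all $t\in J_2$. Hence there is
a number $\rho_s$, independent of $t$, with
$$\lambda(\bc^i_s\br^j_t)=\rho_s\,\br^j_t\bc^i_s\quad\text{for all }t\in J_2.$$
This equation is linear in $\Phi_t^{-1}$, so it holds for all $t\in J$. At $t=s$ its right side
is zero, since $i\ne j$. This is \eqref{eq:claim}.
\end{proof}

\section{The model on a single edge}\label{sec:edge}

We now turn Proposition \ref{prop:vanish} into a bound on the number of factors. Let
$\ell_0=\log(1+\eps)$, and let $\|\cdot\|$ be the Frobenius norm. The first lemma says that
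points of $\overline\cP_m$ which can be touched from outside, and which have small length,
have words with few blocks.

\begin{lemma}\label{lem:nearest}
Let $Z\in\cA$ have row sums $1$, with $Z\notin\overline\cP_m$. Let $M^*$ be a point of
$\overline\cP_m$ nearest to $Z$, and suppose that $\det M^*>e^{-\ell_0}$. Write $M^*$ as a
product of at most $m$ nonidentity Poisson matrices with letters in $\Gamma$. Then the word of
this product does not contain $N$ adjacent blocks.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:normalize}, $M^*=\st(\Phi)$, where $\Phi$ is the product of the elementary
matrices $g_t$ for this word and some positive weights of total at most $\eps$. By the same
lemma, $\st(\Phi)$ stays in $\cP_m$ when the weights are perturbed. So the function
$f(A)=\|\st(A)-Z\|^2$ satisfies \eqref{eq:localmin}.

This function is unchanged when $A$ is multiplied on the left by a positive diagonal matrix.
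Therefore $\lambda$ vanishes on diagonal matrices. Now consider the line
$$A(v)=\diag(\Phi\ones)\big(M^*+v(Z-M^*)\big),$$
which lies in $\cA$ and has $A(0)=\Phi$. Along it, $f(A(v))=(1-v)^2\|M^*-Z\|^2$ has nonzero
derivative at $v=0$. Thus $\lambda$ is nonzero at $A'(0)\Phi^{-1}\in\cA$, and Proposition
\ref{prop:vanish} gives the result.
\end{proof}

\begin{proposition}\label{prop:short}
There is a computable $m_\Gamma$ such that every element of $\bigcup_m\cP_m$ of length less
than $\ell_0$ lies in $\cP_{m_\Gamma}$.
\end{proposition}

\begin{proof}
We use induction on $|\Gamma|$, with $m_\emptyset=0$. Let $m'$ be the largest of the constants
for proper subsets of $\Gamma$, and put $m''=N(m'+1)$.

Suppose that a product of Poisson matrices has length less than $\ell_0$, and that its word
does not contain $N$ adjacent blocks. Reading from the left, end a block as soon as every
letter has appeared. This gives fewer than $N$ blocks, followed by a remainder that omits some
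letter. Each block also omits a letter once its last position is removed. Applying the
inductive hypothesis to these subwords shows that the product lies in $\cP_{m''}$.

Now let $M\in\cP_m$, for an arbitrary $m$, with $\ell(M)<\ell_0$. Fix $(i,j)\in\Gamma$, and
for $u\ge0$ put
$$Z(u)=M\exp\big(-u(E_{ij}-E_{ii})\big).$$
This matrix lies in $\cA$, has row sums $1$, and has determinant $e^{u-\ell(M)}$. Markov
matrices have determinant at most $1$, so the set of $u\ge0$ with $Z(u)\in\overline\cP_m$ is
compact. It contains $0$; let $u^*$ be its largest element.

For $u>u^*$, choose a point $M^*(u)$ of $\overline\cP_m$ nearest to $Z(u)$. As $u$ decreases to
$u^*$, these points converge to $Z(u^*)$, so they eventually have determinant greater than
$e^{-\ell_0}$. By Lemma \ref{lem:nearest} and the observation above, they then lie in
$\cP_{m''}$. Since $\overline\cP_{m''}$ is closed and $Z(u^*)$ is nonsingular,
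$Z(u^*)\in\cP_{m''}$. Finally, $M$ is $Z(u^*)$ times one Poisson matrix, so we may take
$m_\Gamma=m''+1$.
\end{proof}

We can now prove the uniform bang-bang theorem.

\begin{theorem}\label{thm:bangbang}
For each $k$ there is a computable constant $C_k$ such that, for every $\Gamma$, every
$\Gamma$-embeddable $k\times k$ matrix $M$ is a product of at most $C_k(1-\log\det M)$ Poisson
matrices with letters in $\Gamma$.
\end{theorem}

\begin{proof}
A Poisson matrix can be split into two, with the same letter, whose lengths are any nonnegative
numbers with the correct sum. So a finite product of length $\ell$ is a product of
$\lfloor\ell/\ell_0\rfloor+1$ finite products, each of length less than $\ell_0$. By
Proposition \ref{prop:short}, each of these lies in $\cP_{m_\Gamma}$.

By Lemma \ref{lem:approx}, $M$ is a limit of finite products, which we may assume have length
less than $\ell(M)+\ell_0$. These all lie in $\cP_m$ with
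$m=m_\Gamma(\lfloor\ell(M)/\ell_0\rfloor+2)$. Since $\overline\cP_m$ is closed and $M$ is
nonsingular, $M\in\cP_m$. As $\ell_0<1/2$, any integer $C_k\ge\max_\Gamma m_\Gamma/\ell_0$
will do.
\end{proof}

\begin{corollary}\label{cor:edge}
For every $k$, $\Gamma$, and $L\ge0$, the set $\cE_\Gamma(L)$ is compact and semialgebraic. If
$e^{-L}$ is rational, a description of it by polynomials with rational coefficients can be
computed.
\end{corollary}

\begin{proof}
For any integer $m\ge C_k(1+L)$, we have
$\cE_\Gamma(L)=\{M\in\overline\cP_m:\det M\ge e^{-L}\}$.
\end{proof}

\emph{Remark.} Theorem \ref{thm:bangbang} also has a modeling interpretation. On an edge of
length at most $L$, any history of changing rates has the same transition matrix as a history
with at most $C_k(1+L)$ epochs, during each of which only one type of substitution occurs.

\section{The model on $n$-leaf trees}\label{sec:tree}

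Corollary \ref{cor:edge} already shows that $\cM_T(\Gamma,L)$ is semialgebraic, since it is a
polynomial image of a semialgebraic set. To bound the degree independently of $T$, we recover
each edge matrix from a small marginal. Some care is needed because, unlike stochasticity,
embeddability is not preserved by label swapping.

\begin{theorem}\label{thm:tree}
Fix $k\ge2$, $\Gamma$, and $L\ge0$. There is a finite set $\mathcal F$ of polynomials, in the
entries of distributions on three or four leaves, with the following property. For every
binary tree $T$, a probability distribution $P$ lies in $\cM_T(\Gamma,L)$ if, and only if,
\begin{itemize}
\item[(i)] the edge invariants of $T$ vanish at $P$, and
\item[(ii)] $P$ satisfies a certain boolean combination, depending on $T$, of sign conditions
on polynomials of $\mathcal F$ evaluated at marginals of $P$.
\end{itemize}
In particular, $\cM_T(\Gamma,L)$ has a semialgebraic description whose degree is bounded in
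terms of $k$ and $L$ alone. If $e^{-L}$ is rational, this description can be computed.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:ART}, condition (i) and conditions of the type in (ii) express that $P$
arises from nonsingular stochastic parameters. Assume that it does.

For each internal node $v$ choose a child $v'$, and let $x(v)$ be the leaf reached by following
chosen children from $v$. For a leaf, let $x(v)=v$. The product of the edge matrices from $v$
to $x(v)$ is invertible, so its rows are distinct. There is therefore exactly one choice of
parameters for $P$ in which, for each internal $v$, these rows increase lexicographically. Let
$\widehat M_e$ be its edge matrices.

Let $e=(v,w)$ be an edge. Choose one leaf of $T$ from each component left by deleting $v$ and
$w$, and add $w$ itself if it is a leaf. We can do this so that the resulting set $A_e$, of
three or four leaves, contains $x(v)$ and $x(w)$. Root the tree induced on $A_e$ at $v$. The
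marginal $P_{A_e}$ arises from nonsingular stochastic parameters on this tree, with
$\widehat M_e$ on the edge $e$. The matrices from $v$ to $x(v)$ and from $w$ to $x(w)$ are the
same as in $T$.

By the uniqueness in Theorem \ref{thm:ART}, $\widehat M_e$ is the matrix on $e$ for the only
such parameters that yield $P_{A_e}$ and meet the lexicographic conditions at the internal ends
of $e$. Thus $\widehat M_e$ is a semialgebraic function of $P_{A_e}$. With $A_e$ suitably
ordered, this function depends only on whether $w$ is a leaf and whether $w=v'$.

Using uniqueness once more, $P\in\cM_T(\Gamma,L)$ if, and only if, there are permutation
matrices $\Pi_v$, equal to $I$ at the leaves, such that
$$\Pi_v^T\widehat M_e\Pi_w\in\cE_\Gamma(L)\quad\text{for every edge }e=(v,w).$$
This is a finite disjunction of finite conjunctions. By Corollary \ref{cor:edge}, each
displayed condition says that $P_{A_e}$ lies in a semialgebraic set, and these sets come from a
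finite list that does not depend on $T$. If $e^{-L}$ is rational, all of them can be computed
by quantifier elimination.
\end{proof}

The bound on lengths need not be assumed in advance, since it can be read from the
distribution. Let $P_{xy}$ denote the $k\times k$ marginal of $P$ on leaves $x$ and $y$.

\begin{corollary}\label{cor:decide}
For each $L$, the sets $\cM_T(\Gamma)$ and $\cM_T(\Gamma,L)$ agree on the region where
$|\det P_{xy}|\ge e^{-L}$ for all pairs of leaves. In particular, the part of $\cM_T(\Gamma)$
in this region is semialgebraic. Moreover, it is decidable whether a matrix with real algebraic
entries is $\Gamma$-embeddable, and whether a distribution with real algebraic entries lies in
$\cM_T(\Gamma)$.
\end{corollary}

\begin{proof}
Suppose that $P$ arises from nonsingular stochastic parameters. Then
$P_{xy}=A^T\diag(\bv)B$, where $\bv$ is the distribution at the most recent common ancestor of
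$x$ and $y$, and $A,B$ are the products of the edge matrices from there to $x$ and to $y$. So
$0<|\det P_{xy}|\le|\det M_e|$ for every edge $e$ on the path between $x$ and $y$. Every edge
lies on such a path, which proves the first claim.

To decide membership, reject $P$ if some $\det P_{xy}$ is zero. Otherwise choose a positive
rational number $e^{-L}$ less than all the $|\det P_{xy}|$, and apply Theorem \ref{thm:tree}.
For a single matrix, reject it unless $0<\det M\le1$, and then apply Corollary \ref{cor:edge}.
\end{proof}

Finally, we show that it is the freedom of the rates to vary which makes the model
semialgebraic.

\begin{proposition}\label{prop:homog}
Let $k\ge3$ and $L>0$, and allow all substitutions. For any binary tree $T$, the set of
distributions arising from a positive root distribution and matrices $M_e=\exp(Q_e)$, with
$Q_e$ a rate matrix and $\ell(M_e)\le L$, is not semialgebraic.
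\end{proposition}

\begin{proof}
For $0<x\le1$ and $0\le z\le1-x$, let
$$M(x,z)=\begin{pmatrix}x&z&1-x-z\\0&x&1-x\\0&0&1\end{pmatrix}\oplus I_{k-3}.$$
Place this matrix on one terminal edge and $I$ on all other edges, and take
$\boldsymbol\pi$ uniform. The resulting distribution $P(x,z)$ is polynomial in $(x,z)$.

Any nonsingular parameters for $P(x,z)$ are a label swap of these. The exponential of a rate
matrix has positive diagonal, so the only permutation matrix of this form is $I$. This forces
the label swap to be trivial. Hence $P(x,z)$ is in the set exactly when $M(x,z)=\exp(Q)$ for a
rate matrix $Q$ and $\ell(M(x,z))\le L$.

If $Q_{ij}>0$, then $\exp(Q)_{ij}>0$. So such a $Q$ is upper triangular, with only its first
two rows nonzero. It follows that $Q_{11}=Q_{22}=\log x$ and $z=xQ_{12}$, where $Q_{12}$ may be
any number in $[0,-\log x]$. The set of admissible $(x,z)$ is therefore
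$$\{(x,z): e^{-L/2}\le x\le1,\ 0\le z\le-x\log x\}.$$
This is not semialgebraic, since $x\log x$ is not an algebraic function.
\end{proof}

\emph{Remark.} Every matrix $M(x,z)$ above is embeddable with varying rates, since it is a
product of Poisson matrices with letters $(2,3)$, $(1,2)$, and $(1,3)$, in that order. When
$k=3$ and all substitutions are allowed, Robert's theorem \cite{Ro} can replace Theorem
\ref{thm:bangbang} in the proof of Theorem \ref{thm:tree}, showing that the whole of
$\cM_T(\Gamma)$ is semialgebraic. For $k\ge4$, Corollary \ref{cor:decide} shows that any
failure of this would have to come from distributions with pairwise marginals arbitrarily close
to singular.

\end{document}
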